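Claude

*Autonomous unpublished manuscript*

Research Article

# Nonemptiness versus Compactness for Multiobjective Optimization Problems and Monotone Vector Variational Inequalities in Banach Spaces

The necessity of compactness in existence theorems is studied in an arbitrary real Banach space $X$. For optimization problems it is necessary. If a problem with a bounded feasible set and finitely many bounded objectives, not assumed convex or continuous, has a weakly efficient solution under every surjective linear perturbation, then the feasible set is relatively weakly compact. For monotone variational inequalities it is not. A continuous coercive monotone map from $X^*$ to $X$ is constructed, and its set-valued inverse $H$ has the property that a maximal monotone operator $M$ is of type (NI) if and only if $M+\varepsilon H$ is surjective for every $\varepsilon>0$. After perturbation by $\varepsilon H$, the vector variational inequality of continuous convex objectives, with variable cones satisfying the usual closed-graph condition, has a nonempty norm-compact solution set on every nonempty closed convex set.

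## 1. Introduction

Weakly efficient solutions are commonly found by passing to a vector variational inequality and applying an intersection theorem on a compact set; see [1–4]. In [1], Wu, Chen, and Zou did this for nondifferentiable objectives on $R^n$ ordered by variable cones. They obtained a nonempty compact solution set from a coercivity condition that confines the solutions to a closed bounded set. In [5], Deng characterized nonemptiness and compactness for convex problems in $R^n$. For recent finite-dimensional results, see [6]. In a general Banach space boundedness gives no compactness, and weak compactness is usually assumed instead. We ask whether this assumption is needed.

For one objective the answer is known. In [7], James proved that a bounded weakly closed set is weakly compact if every continuous linear functional attains its supremum on it. Orihuela and Ruiz Galán [8], Saint Raymond [9], and Moors [10] extended this to sublevel sets of nonlinear functions. A quantitative version is in [11], and a version for finitely many sets in weakly sequentially complete spaces is in [12]. These theorems do not cover several objectives, because a weakly efficient point need only minimize one of a continuum of scalarizations, and that one may change with the perturbation.

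For operators, Rockafellar [13] proved that $M+J$ is surjective when $M$ is maximal monotone, $J$ is the duality map, and $X$ is reflexive. Outside reflexive spaces this fails already for $M=0$. Gossez [14] and Marques Alves and Svaiter [15] obtained substitutes in which $J$ is replaced by a nonmonotone enlargement. In [8], it was shown that a surjective monotone *symmetric* operator on $X$ forces reflexivity. This leaves the question whether monotonicity alone does so.

We show that the two kinds of problem have opposite answers. Section 3 proves James's theorem simultaneously for a compact family of bounded perturbations and deduces a multiobjective James theorem. Section 4 constructs, in every Banach space, a monotone replacement for $J$ that restores exact surjectivity for maximal monotone operators of type (NI), including all subdifferentials. It yields the conclusion of [1] for the perturbed inequality, with no compactness, coercivity, or reflexivity assumption on the data.

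## 2. Preliminaries

Let $X\neq\{0\}$ be a real Banach space, regarded as a subspace of $X^{**}$. Put $e=(1,\dots,1)\in R^m$, and let $\Delta$ be the unit simplex of $R^m$. Let $K\subset X$ be nonempty and $f=(f_1,\dots,f_m):K\to R^m$. For $x\in K$, let $C(x)$ be a closed convex cone with $R^m_+\subset C(x)\ne R^m$. For $T=(T_1,\dots,T_m)\in (X^*)^m$, put $\|T\|=\max_i\|T_i\|$ and consider

$$\min_{x\in K}\ (f+T)(x). \tag{MOP$_T$}$$

*Definition 2.1.* A point $\bar x\in K$ is a (weakly efficient) solution of (MOP$_T$) if $(f+T)(x)-(f+T)(\bar x)\notin-\operatorname{int}C(\bar x)$ for all $x\in K$.

Whatever the cones are, every solution satisfies

$$\max_i\,[(f_i+T_i)(x)-(f_i+T_i)(\bar x)]\ge0,\quad\forall x\in K. \tag{2.1}$$

*Definition 2.2.* For a nonempty bounded set $L\subset X$, let $d(L)$ be the supremum of $\operatorname{dist}(z,X)$ over the weak\* closure of $L$ in $X^{**}$. Thus $d(L)=0$ exactly when $L$ is relatively weakly compact.

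*Definition 2.3* (see [16]). A maximal monotone operator $M:X\to2^{X^*}$ is of type (NI) if

$$\inf_{y^*\in M(y)}\langle y^*-x^*,y-z\rangle\le0,\quad\forall (z,x^*)\in X^{**}\times X^*, \tag{2.2}$$

where the infimum is taken over the graph of $M$.

**Lemma 2.4** (Rockafellar, Gossez; see [14, 16]). *The subdifferential of a proper lower semicontinuous convex function on $X$ is maximal monotone and of type (NI).*

**Lemma 2.5** (KKM theorem; see [17]). *Let $F_1,\dots,F_n$ be closed subsets of the unit simplex of $R^n$. If every point $t$ of the simplex lies in some $F_j$ with $t_j>0$, then $\bigcap_jF_j\ne\emptyset$.*

Suppose that $K$ is closed and convex, the $f_i$ are continuous convex functions on $X$, and $B:K\to2^{X^*}$. The perturbed vector variational inequality (VVI$_B$) asks for $\bar x\in K$ such that for every $x\in K$ there are $\xi_i\in\partial f_i(\bar x)$ and $b\in B(\bar x)$ with

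$$(\langle\xi_1+b,x-\bar x\rangle,\dots,\langle\xi_m+b,x-\bar x\rangle)\notin-\operatorname{int}C(\bar x). \tag{2.3}$$

*Remark 2.6.* For $B=0$, this is the inequality of [1] with kernel $\eta(x,y)=x-y$. The objectives in the existence theorems of [1] are also convex on $K$. Indeed, their kernel is affine in its first argument and vanishes on the diagonal, so subinvexity supplies an exact affine minorant at each point of $K$.

## 3. Weak Compactness Forced by Solvability of (MOP)

Call $(g'_k)$ a *convex subsequence* of $(g_k)$ if $g'_k\in\operatorname{co}\{g_j:j\ge k\}$ for every $k$. This relation is transitive.

**Lemma 3.1.** *Let $\Phi$ be a bounded convex function on $\operatorname{co}\{g_k:k\ge1\}$, and let $\varepsilon>0$. Then $\Phi$ has oscillation at most $\varepsilon$ on the convex hull of some convex subsequence.*

*Proof.* The numbers $\alpha_k=\inf\Phi(\operatorname{co}\{g_j:j\ge k\})$ increase to a limit $\alpha$. Choose $k_0$ with $\alpha_{k_0}>\alpha-\varepsilon/2$, and then $g'_k\in\operatorname{co}\{g_j:j\ge k_0+k\}$ with $\Phi(g'_k)<\alpha+\varepsilon/2$. On the convex hull of the $g'_k$, we have $|\Phi-\alpha|\le\varepsilon/2$. $\square$

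The next proof follows the scheme of James, Pryce [18], and Simons [19]. Those proofs nearly minimize one convex function at each step. We instead make a whole family nearly constant. This is possible because the conclusion of Lemma 3.1 survives passage to further convex subsequences.

**Theorem 3.2.** *Let $L\subset D\subset X$ be nonempty and bounded. Let $\mathcal P$ be a nonempty family of bounded real functions on $D$ that is totally bounded in the supremum norm. Suppose that $R>0$ and*

$$\sup_L\varphi-\inf_D\varphi\le\omega<R\,d(L),\quad\forall\varphi\in\mathcal P. \tag{3.1}$$

*Then there is $x^*\in X^*$ with $\|x^*\|\le2R$ such that none of the functions $\varphi-x^*$, $\varphi\in\mathcal P$, attains its infimum on $D$.*

*Proof.* *Step 1.* Fix $\theta$ with $\omega/R<\theta<d(L)$, and take $z$ in the weak\* closure of $L$ with $\operatorname{dist}(z,X)>\theta$. The norm of $z$ on the annihilator of a finite-dimensional subspace of $X$ equals its distance from that subspace. We can therefore choose alternately $g_k\in X^*$ with $\|g_k\|\le1$ and $x_k\in L$ such that $\langle g_k,z\rangle>\theta$ and

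$$g_k(x_j)=0\quad(j<k),\qquad g_k(x_j)>\theta\quad(j\ge k). \tag{3.2}$$

Let $U$ be the closed linear span of the $g_k$.

*Step 2* (Pryce's device). Write $g^-$ and $g^+$ for the pointwise lower and upper limits of $(g_k)$. We claim that, after passing to a subsequence of the pairs $(g_k,x_k)$,

$$\Phi_\varphi(u):=\sup_D(u-Rg^--\varphi)=\sup_D(u-Rg^+-\varphi),\quad\forall u\in U,\ \varphi\in\mathcal P. \tag{3.3}$$

List a countable dense subset of $U\times\mathcal P$, with each member repeated infinitely often. At stage $n$, take $x\in D$ that realizes the first supremum within $1/n$, for the $n$th listed pair and the current subsequence. Pass to a further subsequence along which $g_k(x)$ tends to its current lower limit. Later extractions can only decrease the first supremum, and they do not change the limit at $x$. For the diagonal subsequence, the two suprema at the $n$th pair thus differ by at most $1/n$. Both are continuous in $(u,\varphi)$, so (3.3) follows.

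Each $\Phi_\varphi$ is convex and Lipschitz, and $|\Phi_\varphi-\Phi_{\varphi'}|\le\|\varphi-\varphi'\|_\infty$.

*Step 3.* Put

$$\gamma=\tfrac13(\theta-\omega/R),\quad r_n=R/n!,\quad\lambda_n=r_n-r_{n+1},\quad\varepsilon_n=\gamma2^{-n}r_{n+1}.$$

Start with $\mathcal G^0=(g_k)$ and $u_0=0$. Given $\mathcal G^{n-1}$ and $u_{n-1}$, choose a convex subsequence $\mathcal G^n$ of $\mathcal G^{n-1}$ such that, for every $\varphi\in\mathcal P$,

$$h\mapsto\Phi_\varphi(u_{n-1}+r_nh)\ \text{ has oscillation at most }\varepsilon_n\text{ on }\overline{\operatorname{co}}\,\mathcal G^n. \tag{3.4}$$

To obtain it, apply Lemma 3.1 with $\varepsilon_n/2$ successively to the members of a finite $\varepsilon_n/4$-net of $\mathcal P$. Let $h_n$ be the $n$th term of $\mathcal G^n$, and put $u_n=u_{n-1}+\lambda_nh_n$.

Let $g$ be a weak\* cluster point of $(h_n)$. Since $h_n\in\operatorname{co}\{g_k:k\ge n\}$, we have $g^-\le g\le g^+$, and $g(x_j)=0$ for all $j$. Define

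$$s_0=0,\qquad s_n=\sum_{k\le n}\lambda_k(h_k-g),\qquad x^*=\lim_ns_n .$$

Then $\|x^*\|\le2R$.

*Step 4.* Fix $\varphi\in\mathcal P$, and put $p(y^*)=\sup_D(y^*-\varphi)$. By (3.3), $p(u-Rg)=\Phi_\varphi(u)$ for $u\in U$. Both $h_n$ and $r_n^{-1}\sum_{k\ge n}\lambda_kh_k$ lie in $\overline{\operatorname{co}}\,\mathcal G^n$. Hence (3.4) gives

$$|p(x^*)-p(s_{n-1}+r_n(h_n-g))|\le\varepsilon_n. \tag{3.5}$$

Set $c_n=(p(x^*)-p(s_n))/r_{n+1}$. Evaluation at $x_j$ for large $j$ shows that $p(R(h_1-g))\ge R\theta-\sup_L\varphi$. Also $p(0)=-\inf_D\varphi$. So (3.1) and (3.5) give $c_0\ge2\gamma$. By convexity and (3.5),

$$p(s_n)\le\frac{r_{n+1}}{r_n}\,p(s_{n-1})+\frac{\lambda_n}{r_n}\,(p(x^*)+\varepsilon_n).$$

It follows that $c_n\ge c_{n-1}-\gamma2^{-n}$, and so $c_n\ge\gamma$ for all $n$.

If $x\in D$ minimized $\varphi-x^*$, we would have

$$\gamma\le c_{n-1}\le\frac{(x^*-s_{n-1})(x)}{r_n}\le\frac n{n+1}(h_n-g)(x)+\frac{2\|x\|}{n+1}.$$

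Then $\liminf_nh_n(x)\ge g(x)+\gamma$, although $g(x)$ is a cluster point of $(h_n(x))$. This is impossible. $\square$

**Corollary 3.3.** *Let $K$ be bounded and not relatively weakly compact. Then the set of functionals that do not attain their supremum on $K$ contains a translate of every norm-compact set $A\subset X^*$.*

*Proof.* Take $L=D=K$, $\mathcal P=\{-a|_K:a\in A\}$, and $R$ large. $\square$

Norm compactness cannot be replaced by weak compactness. For the unit ball of $\ell_1$, every translate of $\{0,\pm e_1,\pm e_2,\dots\}\subset\ell_\infty$ contains a norm-attaining functional.

**Theorem 3.4.** *Let each $f_i$ be bounded below on $K$ and bounded on bounded subsets of $K$, and let $r>0$. Suppose that some bounded set $D\subset K$ contains a solution of (MOP$_T$) for every surjective $T:X\to R^m$ with $\|T\|<r$. Then every nonempty bounded $L\subset K$ satisfies*

$$d(L)\le\frac2r\,\max_i\Big(\sup_Lf_i-\inf_Kf_i\Big). \tag{3.6}$$

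*Proof.* Denote the maximum by $\omega$, and suppose that $d(L)>2\omega/r$. Then $X$ is infinite-dimensional. Enlarge $D$ to contain $L$, and choose $R<r/2$ with $R\,d(L)>\omega$. Take $b=(b_1,\dots,b_m)\in(X^*)^m$ with linearly independent components, so small that

$$2R+2\|b\|<r,\qquad\omega+4\|b\|\sup_{x\in D}\|x\|<R\,d(L).$$

Consider the functions

$$\varphi_{s,y}=\max_i\,(f_i+sb_i-y_i),\qquad s\in\{1,2\},\quad y\in(f+sb)(D).$$

They form a totally bounded family on $D$, because $y$ ranges over a bounded subset of $R^m$. They satisfy (3.1) with $\omega+4\|b\|\sup_D\|x\|$ in place of $\omega$. Let $x^*$ be given by Theorem 3.2.

The functionals $sb_i-x^*$ are linearly dependent only if $x^*$ lies in $s\cdot\operatorname{aff}\{b_1,\dots,b_m\}$. This holds for at most one $s\in\{1,2\}$. For some $s$, therefore, $T=(sb_i-x^*)_i$ is surjective, and $\|T\|<r$. Let $\bar x\in D$ solve (MOP$_T$), and put $y=(f+sb)(\bar x)$. By (2.1), $\bar x$ minimizes $\varphi_{s,y}-x^*$ on $D$, contrary to the choice of $x^*$. $\square$

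**Corollary 3.5.** *Let each $f_i$ be bounded on bounded subsets of $K$. Suppose that $K$ is bounded, or that $f_i(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ in $K$ for every $i$. Consider the following statements:*

(i) *(MOP$_T$) has a solution for every surjective $T$;*

(ii) *every bounded subset of $K$ is relatively weakly compact;*

(iii) *the solution set of (MOP$_T$) is nonempty and relatively weakly compact for every $T$.*

*Then (i) implies (ii). If $K$ is weakly closed, the $f_i$ are weakly lower semicontinuous, and $C\equiv R^m_+$, then all three are equivalent.*

*Proof.* The $f_i$ are bounded below. Applying (2.1) at a fixed $x\in K$ shows that, for each $r$, all solutions with $\|T\|<r$ lie in one bounded set. Under (i), Theorem 3.4 therefore applies for every $r$, and (ii) follows.

Under (ii) and the additional assumptions, $f_1+T_1$ has weakly compact sublevel sets. It has a minimizer, which solves (MOP$_T$). The solution set is bounded, so (iii) holds. Clearly (iii) implies (i). $\square$

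For one objective, the theorem of [9] needs no growth assumption. For two objectives, some such assumption is needed even in the convex case.

*Example 3.6.* Let $K=X$ be separable and nonreflexive, let $C\equiv R^2_+$, and let $(w_j)$ be dense in the unit sphere. Put

$$\chi(x^*)=\max\Big\{\tfrac12\|x^*\|^2,\ \sup_jj^2(x^*(w_j)-j)\Big\},\qquad\psi(x)=\sup_{x^*}\,(x^*(x)-\chi(x^*)).$$

Then $\psi$ is convex and $0\le\psi\le\frac12\|\cdot\|^2$. So a level set of $f=(0,\psi)$ contains the unit ball. Nevertheless, (MOP$_T$) is solvable for every $T=(-v,-b)$.

If $v=0$, every point is a solution. Otherwise, take a large $j$ with $v(w_j)>\|v\|/2$, and put $x^*=b+4jv/\|v\|$. Then

$$j^2(x^*(w_j)-j)\ge j^2(j-\|b\|)>\tfrac12\|x^*\|^2.$$

Only finitely many terms in the supremum over $j$ are positive. Hence $\chi(x^*)=k^2(x^*(w_k)-k)$ for some $k$. Since $\psi(k^2w_k)\le k^3$ and $\psi-x^*\ge-\chi(x^*)$, the point $k^2w_k$ minimizes $\psi-x^*$. This function is a positive combination of the components of $f+T$, so $k^2w_k$ is a solution.

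## 4. Existence of Solutions for (VVI) without Compactness

By James's theorem, a map $G:X^*\to X$ with $\|Gh\|\le\|h\|$ and $\langle h,Gh\rangle\ge\|h\|^2$ exists only if $X$ is reflexive. We show that an arbitrarily small loss in the constant allows a monotone such map in every space. It is an average of the unit vectors at which $h$ sets a new record along a well-ordering. The triangular quadratic form in the proof is related to the linear operators of Gossez [20] and of Bauschke et al. [21].

**Theorem 4.1.** *For every $\delta\in(0,1)$ there is a norm-continuous map $G:X^*\to X$ such that:*

(i) *$\|Gh\|\le\|h\|$ and $\langle h,Gh\rangle\ge(1-\delta)\|h\|^2$ for all $h$;*

(ii) *$\langle h-k,Gh-Gk\rangle\ge0$ for all $h,k$, with equality only if $Gh=Gk$;*

(iii) *if a net $(h_j)$ satisfies $\langle h_j-h,Gh_j-Gh\rangle\le t_j(1+\|h_j\|)$ with $t_j\to0$, then $Gh_j\to Gh$ in norm.*

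*Proof.* Fix a well-ordering $\prec$ of the unit sphere $S$ of $X$. For $h\in X^*$ and $u\in S$, put

$$q_u(h)=\delta^{-1}\sup_{v\preceq u}\big(h(v)-(1-\delta)\|h\|\big)_+,\qquad a_u(h)=q_u(h)-\sup_{v\prec u}q_v(h),$$

where $\sup\emptyset=0$. The function $u\mapsto q_u(h)$ is nonnegative and nondecreasing, with supremum $\|h\|$. In particular $a_u(h)\ge0$. Since $\sum_{v\prec u}a_v=\sup_{v\prec u}\sum_{w\preceq v}a_w$, transfinite induction gives

$$\sum_{v\preceq u}a_v(h)=q_u(h),\qquad\sum_{u\in S}a_u(h)=\|h\|. \tag{4.1}$$

Define

$$Gh=\sum_{u\in S}a_u(h)\,u. \tag{4.2}$$

The series converges absolutely in $X$, and $\|Gh\|\le\|h\|$.

We always have $h(u)\le(1-\delta)\|h\|+\delta q_u(h)$. Equality holds when $a_u(h)>0$, because the supremum defining $q_u(h)$ is then positive and attained at $u$. Multiplying by $a_u(k)$ and summing gives

$$\langle h,Gk\rangle\le(1-\delta)\|h\|\|k\|+\delta\sum_ua_u(k)\sum_{v\preceq u}a_v(h), \tag{4.3}$$

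with equality when $k=h$. Every absolutely summable real family $(\beta_u)$ satisfies

$$\sum_u\beta_u\sum_{v\preceq u}\beta_v=\tfrac12\Big(\sum_u\beta_u\Big)^2+\tfrac12\sum_u\beta_u^2 .$$

Apply (4.3) to the four terms of $\langle h-k,Gh-Gk\rangle$, and take $\beta_u=a_u(h)-a_u(k)$. We obtain

$$\langle h-k,Gh-Gk\rangle\ge(1-\delta)(\|h\|-\|k\|)^2+\frac\delta2\sum_u\big(a_u(h)-a_u(k)\big)^2. \tag{4.4}$$

This proves (ii), and the case $k=0$ completes (i).

In (iii), inequality (4.4) first shows that $(h_j)$ is eventually bounded. It then shows that $\|h_j\|\to\|h\|$ and that $a_u(h_j)\to a_u(h)$ for each $u$. By (4.1),

$$\|Gh_j-Gh\|\le\sum_u|a_u(h_j)-a_u(h)|=\|h_j\|-\|h\|+2\sum_u\big(a_u(h)-a_u(h_j)\big)_+ .$$

The terms of the last sum tend to zero and are dominated by the summable family $(a_u(h))$. Truncation to a finite subset of $S$ shows that the sum tends to zero. This proves (iii), and norm continuity follows from (i) and (iii). $\square$

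From now on, fix $\delta$ and $G$, and put $H(x)=\{h\in X^*:Gh=x\}$. The operator $H$ is monotone, and

$$\|x\|\le\|h\|\le(1-\delta)^{-1}\|x\|,\quad\forall h\in H(x). \tag{4.5}$$

**Theorem 4.2.** *A maximal monotone operator $M:X\to2^{X^*}$ is of type (NI) if and only if $M+\varepsilon H$ has range $X^*$ for every $\varepsilon>0$. In that case, for each $g\in X^*$ the inclusion*

$$g\in M(x)+\varepsilon H(x) \tag{4.6}$$

*has exactly one solution $x$, and this solution depends norm-continuously on $g$.*

*Proof.* Let $M$ be of type (NI). The operator $(M-g)/\varepsilon$ is also maximal monotone and of type (NI), so for existence we may assume that $g=0$ and $\varepsilon=1$.

We begin with the argument of Debrunner and Flor [22]. Fix $(y_1,y_1^*)$ in the graph of $M$, and let $A=\{(y_j,y_j^*):j\le n\}$ be any finite subset of the graph containing it. For $t$ in the unit simplex of $R^n$, put $h(t)=-\sum_jt_jy_j^*$. Then

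$$\sum_jt_j\langle y_j^*+h(t),\,y_j-Gh(t)\rangle=\tfrac12\sum_{j,k}t_jt_k\langle y_j^*-y_k^*,\,y_j-y_k\rangle\ge0 .$$

Lemma 2.5 applies to the closed sets on which the individual pairings on the left are nonnegative. It gives $h_A\in X^*$ with

$$\langle y^*+h_A,\,y-Gh_A\rangle\ge0,\quad\forall(y,y^*)\in A. \tag{4.7}$$

Using the fixed pair and Theorem 4.1(i), we get

$$(1-\delta)\|h_A\|^2\le(\|y_1\|+\|y_1^*\|)\|h_A\|+\|y_1\|\|y_1^*\|.$$

Thus the net $(h_A)$, directed by inclusion, is bounded. Along a subnet, $h_A\to h$ weak\* in $X^*$, $Gh_A\to z$ weak\* in $X^{**}$, and $\langle h_A,Gh_A\rangle\to c$. Passing to the limit in (4.7) yields

$$\langle y^*+h,\,y-z\rangle\ge c-\langle h,z\rangle\quad\text{whenever }y^*\in M(y). \tag{4.8}$$

By (2.2), $c\le\langle h,z\rangle$. Since $Gh$ belongs to $X$, we have $\langle h_A-h,Gh\rangle\to0$. Hence

$$0\le\langle h_A-h,\,Gh_A-Gh\rangle\longrightarrow c-\langle h,z\rangle\le0 .$$

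Therefore $c=\langle h,z\rangle$, and Theorem 4.1(iii) gives $z=Gh\in X$. By (4.8) and maximality, $-h\in M(Gh)$. So $x=Gh$ solves (4.6).

Now let $x=Gh$ and $x'=Gh'$ satisfy $g-\varepsilon h\in M(x)$ and $g'-\varepsilon h'\in M(x')$. Monotonicity of $M$ gives

$$\varepsilon\langle h'-h,\,Gh'-Gh\rangle\le\|g'-g\|\,(\|h'\|+\|h\|). \tag{4.9}$$

Uniqueness and continuity follow from Theorem 4.1(ii) and (iii).

Conversely, suppose that every $M+\varepsilon H$ is surjective, and let $(z,x^*)\in X^{**}\times X^*$. Choose $h$ such that $y^*=x^*-\varepsilon h\in M(y)$, where $y=Gh$. Then

$$\langle y^*-x^*,y-z\rangle\le\varepsilon\big(\|h\|\|z\|-(1-\delta)\|h\|^2\big)\le\frac{\varepsilon\|z\|^2}{4(1-\delta)} .$$

Letting $\varepsilon\to0$ gives (2.2). $\square$

**Corollary 4.3.** *The operator $H$ is maximal monotone, bounded on bounded sets, and surjective. Every value $H(x)$, $x\in X$, is nonempty, convex, and weak\* compact.*

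*Proof.* Surjectivity holds because $G$ is defined on all of $X^*$, and boundedness follows from (4.5). Theorem 4.2, applied to the subdifferential of the indicator of $\{x\}$, gives $H(x)\ne\emptyset$.

Suppose that $\langle k-h,Gk-x\rangle\ge0$ for all $k\in X^*$. Taking $k=h+tl$ with $l$ arbitrary and letting $t\downarrow0$ gives $x=Gh$. This proves maximality. It also represents the bounded set $H(x)$ as an intersection of weak\* closed convex sets. $\square$

On $c_0$, the same idea gives an explicit single-valued operator.

*Example 4.4.* For $x\in c_0$, put $\mu_k(x)=\sup_{j\ge k}|x_j|$ and

$$F(x)_k=\operatorname{sign}(x_k)\,(\mu_k(x)-\mu_{k+1}(x)).$$

The coordinates of $F$ are continuous and $\|F(x)\|_1=\|x\|_\infty$, so $F:c_0\to\ell_1$ is continuous. We have $\langle F(x),y\rangle\le\sum_k(\mu_k(x)-\mu_{k+1}(x))\mu_k(y)$, with equality for $y=x$. With $\beta_k=\mu_k(x)-\mu_k(y)$, it follows that

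$$\langle F(x)-F(y),x-y\rangle\ge\sum_k(\beta_k-\beta_{k+1})\beta_k\ge\tfrac12\beta_1^2\ge0 .$$

Finally, $F(x)=g$ for $x_k=\operatorname{sign}(g_k)\sum_{j\ge k}|g_j|$. Thus $F$ is monotone and surjective.

**Theorem 4.5.** *Suppose that the following conditions hold:*

(i) *$K\subset X$ is nonempty, closed, and convex;*

(ii) *$f_1,\dots,f_m:X\to R$ are continuous and convex;*

(iii) *the map $W(x)=R^m\setminus(-\operatorname{int}C(x))$ has a norm-closed graph in $K\times R^m$.*

*Then, for every $\varepsilon>0$, the solution set of (VVI$_{\varepsilon H}$) is nonempty and norm compact.*

*Proof.* Put $\Lambda(x)=\{\lambda\in\Delta:\lambda\cdot c\ge0\text{ for all }c\in C(x)\}$. This set is nonempty, convex, and compact. By separation,

$$v\in W(x)\iff\lambda\cdot v\ge0\ \text{ for some }\lambda\in\Lambda(x). \tag{4.10}$$

The graph of $\Lambda$ is closed. Indeed, let $x_j\to x$ and $\lambda^j\to\lambda$ with $\lambda^j\in\Lambda(x_j)$. If $\lambda\cdot v>0$, then $v\in W(x_j)$ for large $j$, and so $v\in W(x)$. Thus $\lambda\cdot v\le0$ on $-\operatorname{int}C(x)$, which means that $\lambda\in\Lambda(x)$.

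Let $N_K$ denote the normal cone. For $\lambda\in\Delta$, the sum rule shows that

$$M_\lambda=\sum_i\lambda_i\partial f_i+N_K$$

is the subdifferential of the sum of $\lambda\cdot f$ and the indicator of $K$. By Lemma 2.4 and Theorem 4.2, there is a unique $x(\lambda)\in K$ with $0\in(M_\lambda+\varepsilon H)(x(\lambda))$.

We show that $x(\cdot)$ is norm continuous. Fix $\lambda$, and choose $h\in H(x(\lambda))$ and $\xi_i\in\partial f_i(x(\lambda))$ with $-\varepsilon h-\sum_i\lambda_i\xi_i\in N_K(x(\lambda))$. For any $\lambda'\in\Delta$,

$$\sum_i(\lambda_i'-\lambda_i)\xi_i-\varepsilon h\in M_{\lambda'}(x(\lambda)).$$

Thus $x(\lambda)$ and $x(\lambda')$ solve (4.6) for the same operator $M_{\lambda'}$, with left-hand sides $\sum_i(\lambda'_i-\lambda_i)\xi_i$ and $0$. By (4.9) and Theorem 4.1(iii), $x(\lambda')\to x(\lambda)$ as $\lambda'\to\lambda$.

Next, for $\bar x\in K$, put

$$Z=\Big\{\sum_i\lambda_i\xi_i+\varepsilon h:\ \lambda\in\Lambda(\bar x),\ \xi_i\in\partial f_i(\bar x),\ h\in H(\bar x)\Big\}.$$

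The weights are nonnegative, and the sets $\partial f_i(\bar x)$ and $H(\bar x)$ are convex and weak\* compact. Hence $Z$ is convex and weak\* compact. By (4.10), $\bar x$ solves (VVI$_{\varepsilon H}$) exactly when

$$\inf_{x\in K}\max_{\zeta\in Z}\langle\zeta,x-\bar x\rangle\ge0 .$$

By the minimax theorem, this holds exactly when $Z$ meets $-N_K(\bar x)$, that is, when $\bar x=x(\lambda)$ for some $\lambda\in\Lambda(\bar x)$.

The solution set is therefore the image under $x(\cdot)$ of $\{\lambda\in\Delta:\lambda\in\Lambda(x(\lambda))\}$. The latter set is closed, and it is nonempty by Kakutani's theorem. Its image is nonempty and norm compact. $\square$

**Corollary 4.6.** *Assume the conditions of Theorem 4.5, with $K$ bounded and $f$ bounded on $K$. Call $B:K\to2^{X^*}$ universal if (VVI$_B$) for the objectives $f+T$ has a solution for every $T$. Then:*

(i) *there are universal monotone operators whose ranges lie in arbitrarily small balls about $0$;*

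(ii) *if there is a universal cyclically monotone operator with bounded range, then $K$ is weakly compact.*

*Proof.* For (i), take $B=\varepsilon H|_K$, and use Theorem 4.5 and (4.5).

For (ii), Rockafellar's construction [23] gives a convex function $\psi$ with $B\subset\partial\psi$. It is a supremum of affine functions with slopes in the range of $B$, and it is finite at one point, so it is Lipschitz. By the subgradient inequality, each solution of (VVI$_B$) for $f+T$ is weakly efficient for $f+\psi e+T$ with respect to $R^m_+$. Corollary 3.5 shows that $K$ is relatively weakly compact. Being closed and convex, $K$ is weakly compact. $\square$

*Remark 4.7.* Corollary 3.3 with $A=\{0\}$ is James's theorem [7]. Theorem 4.2 extends the surjectivity theorem of [13] to all Banach spaces, with $H$ in place of $J$ and for exactly the operators of type (NI). Unlike the enlargements used in [14, 15], $H$ is monotone. Theorem 4.5 obtains the conclusion of [1, Theorem 4.1] without its coercivity condition, but for the perturbed inequality. Corollary 3.5 shows that the perturbation cannot be omitted in general, and Corollary 4.6 shows that it cannot in general be chosen cyclically monotone.

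## References

[1] X.-K. Wu, J.-W. Chen, and Y.-Z. Zou, "Nonemptiness and compactness of solutions set for nondifferentiable multiobjective optimization problems," *Journal of Applied Mathematics*, 2011.

[2] K. R. Kazmi, "Existence of solutions for vector optimization," *Applied Mathematics Letters*, vol. 9, no. 6, pp. 19–22, 1996.

[3] G. M. Lee, D. S. Kim, and H. Kuk, "Existence of solutions for vector optimization problems," *Journal of Mathematical Analysis and Applications*, vol. 220, pp. 90–98, 1998.

[4] Q. H. Ansari and J. C. Yao, "On nondifferentiable and nonconvex vector optimization problems," *Journal of Optimization Theory and Applications*, vol. 106, pp. 475–488, 2000.

[5] S. Deng, "Characterizations of the nonemptiness and compactness of solution sets in convex vector optimization," *Journal of Optimization Theory and Applications*, vol. 96, pp. 123–131, 1998.

[6] L. Jiao, J. H. Lee, and T.-S. Pham, "Pareto optimality under nondegeneracy at infinity," arXiv:2610.24983, 2026.

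[7] R. C. James, "Weakly compact sets," *Transactions of the American Mathematical Society*, vol. 113, pp. 129–140, 1964.

[8] J. Orihuela and M. Ruiz Galán, "A coercive James's weak compactness theorem and nonlinear variational problems," *Nonlinear Analysis*, vol. 75, pp. 598–611, 2012.

[9] J. Saint Raymond, "Weak compactness and variational characterization of the convexity," *Mediterranean Journal of Mathematics*, vol. 10, pp. 927–940, 2013.

[10] W. B. Moors, "Weak compactness of sublevel sets," *Proceedings of the American Mathematical Society*, vol. 145, pp. 3377–3379, 2017.

[11] B. Cascales, O. F. K. Kalenda, and J. Spurný, "A quantitative version of James's compactness theorem," *Proceedings of the Edinburgh Mathematical Society*, vol. 55, pp. 369–386, 2012.

[12] F. Delbaen and J. Orihuela, "A multiset version of James's theorem."

[13] R. T. Rockafellar, "On the maximality of sums of nonlinear monotone operators," *Transactions of the American Mathematical Society*, vol. 149, pp. 75–88, 1970.

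[14] J.-P. Gossez, "Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs," *Journal of Mathematical Analysis and Applications*, vol. 34, pp. 371–395, 1971.

[15] M. Marques Alves and B. F. Svaiter, "On the surjectivity properties of perturbations of maximal monotone operators in non-reflexive Banach spaces," *Journal of Convex Analysis*, vol. 18, pp. 209–226, 2011.

[16] S. Simons, *From Hahn–Banach to Monotonicity*, vol. 1693 of *Lecture Notes in Mathematics*, Springer, 2nd edition, 2008.

[17] K. Fan, "A generalization of Tychonoff's fixed point theorem," *Mathematische Annalen*, vol. 142, pp. 305–310, 1961.

[18] J. D. Pryce, "Weak compactness in locally convex spaces," *Proceedings of the American Mathematical Society*, vol. 17, pp. 148–155, 1966.

[19] S. Simons, "A convergence theorem with boundary," *Pacific Journal of Mathematics*, vol. 40, pp. 703–708, 1972.

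[20] J.-P. Gossez, "On the range of a coercive maximal monotone operator in a nonreflexive Banach space," *Proceedings of the American Mathematical Society*, vol. 35, pp. 88–92, 1972.

[21] H. H. Bauschke, J. M. Borwein, X. Wang, and L. Yao, "Construction of pathological maximally monotone operators on non-reflexive Banach spaces," *Set-Valued and Variational Analysis*, vol. 20, pp. 387–415, 2012.

[22] H. Debrunner and P. Flor, "Ein Erweiterungssatz für monotone Mengen," *Archiv der Mathematik*, vol. 15, pp. 445–447, 1964.

[23] R. T. Rockafellar, "On the maximal monotonicity of subdifferential mappings," *Pacific Journal of Mathematics*, vol. 33, pp. 209–216, 1970.
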